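\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,framed}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Removing Dimensions with Optimal Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $D$ be the least distortion with which every $N$ points of $\R^m$ embed into $\R^n$ by an arbitrary map, and let $L=\log(eN/n)$. We show that $\log D$ is of order $\sqrt{(1/n-1/m)L}+L/n$. The lower bound holds for all $n<m<N$. Linear maps attain it, except possibly when $L\ll m-n\ll(\log n)^2/L$. This extends the sharp Johnson-Lindenstrauss bounds, which concern the removal of most dimensions, down to the removal of a single one. For $m-n\ll L\ll n$ we also find the constant: $\log D=(2+o(1))L/n$. The main tools are a dual certificate built from Mehler kernels, the Borsuk-Ulam theorem, and a rank-reducing random walk.
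\end{abstract}

\section{Introduction}

\subsection{Background}

The lemma of Johnson and Lindenstrauss~\cite{JL} maps any $N$ points of $\R^m$ into $O(\epsilon^{-2}\log N)$ dimensions with distortion $1+\epsilon$. Skorski~\cite{S1} asked for the best accuracy when both the data dimension $m$ and the embedding dimension $n$ are given. He found that the least variance of the squared length of a unit vector under an unbiased random linear map is
\begin{align}\label{eq:variance}
\frac{2(m-n)}{n(m+2)}\approx 2\Big(\frac1n-\frac1m\Big).
\end{align}
This tends to zero as $n$ approaches $m$. It concerns one vector and a linear map drawn without looking at the data. For a whole data set and the best map for that set, the corresponding question has remained open. There are three obstacles:
\begin{itemize}
\item \textbf{Constant factors in the dimension.} The optimal $n$ is known up to a constant factor~\cite{LN,AK,Jain}. When $\epsilon$ is small the answer reads $n=\Theta(m)$, which does not tell whether we can remove half of the dimensions, one, or none.
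\item \textbf{Lower bounds by counting.} The optimal impossibility results for nonlinear maps count configurations in $\R^m$ and $\R^n$. These counts are too coarse to distinguish $n=0.99m$ from $n=m$.
\item \textbf{A wasteful union bound.} Random projections pay $\log N$ where the lower bounds only have $\log(N/n)$.
\end{itemize}
We therefore take up the following problem:
\begin{framed}
\centering
Find the optimal distortion for $N$ points, given both dimensions $m$ and $n$.
\end{framed}

\subsection{Related Work}

For a single vector, the optimal variance and confidence of random linear maps are found in~\cite{S1,S2}, and the asymptotic dimension threshold in~\cite{BGK}. These results do not constrain maps that depend on the data.

For finite sets, Alon~\cite{Alon} gave a lower bound based on rank. Larsen and Nelson~\cite{LN} and Alon and Klartag~\cite{AK} proved that dimension $\Omega(\min\{m,N,\epsilon^{-2}\log(2+\epsilon^2N)\})$ is needed. Jain~\cite{Jain} recently proved the matching upper bound, settling the Larsen-Nelson conjecture. These three papers are the closest to ours. They determine the order of a small distortion when $n$ is at most a small multiple of $m$. Our proofs recover that case, for which we claim no new result.

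Matou\v{s}ek~\cite{Mat} used topological obstructions to bound large distortions in fixed dimension. Sch\"utte~\cite{Sch} computed the distortion needed to remove one dimension from a regular simplex. \Cref{lem:antipodal} combines these two ideas.

\subsection{Contribution}

\begin{itemize}
\item \textbf{A lower bound for all parameters and all maps.} It has the form of a Bernstein quantile with variance~\eqref{eq:variance} and failure probability about $n/N$. Thus the optimal variance for one vector also limits nonlinear, data-dependent embeddings.
\item \textbf{Matching linear embeddings.} They attain the bound whenever $m-n\geqslant\log^2n$, whenever $N\geqslant n^{1.01}$, and for all $N,n$ if the data dimension is unrestricted. One narrow window stays open; it is described after \Cref{thm:upper}.
\item \textbf{A sharp threshold for incompressibility.} For $1\ll\log(N/m)\ll m$, removing a dimension from every $N$-point set first becomes possible at distortion $1+(2+o(1))\log(N/m)/m$. Just above this threshold, $\Omega(\log(N/m))$ dimensions can be removed at once.
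\end{itemize}

\section{Results}

Fix integers $1\leqslant n<m<N$. The distortion of a map $f$ on a finite set is the ratio of the largest to the smallest value of $|f(x)-f(y)|/|x-y|$. Let $D(N,m,n)$ be the supremum, over sets of at most $N$ points of $\R^m$, of the least distortion of a map into $\R^n$. It is nondecreasing in $N$ and $m$. We write
\begin{align}
r=m-n,\qquad L=\log\frac{eN}{n},\qquad \Phi=\sqrt{\Big(\frac1n-\frac1m\Big)L}+\frac Ln .
\end{align}
Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{Sharp Lower Bounds}

\begin{theorem}[Minimal Distortion]\label{thm:lower}
For all $1\leqslant n<m<N$,
\[ \log D(N,m,n)\geqslant c\,\Phi .\]
\end{theorem}

When the second term of $\Phi$ dominates and is small, we identify its constant.

\begin{theorem}[Exact Cost of Few Dimensions]\label{thm:constant}
If $r=o(L)$ and $L=o(n)$, then
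\[ \log D(N,m,n)=(2+o(1))\frac Ln .\]
The upper bound is attained by orthogonal projections.
\end{theorem}

\begin{corollary}[Incompressibility Threshold]\label{cor:threshold}
Let $N/m\to\infty$ and $\epsilon_*=2\log(N/m)/m\to0$, and fix $\eta\in(0,1)$. Eventually, some $N$-point subset of $\R^m$ has no embedding into $\R^{m-1}$ with distortion at most $1+(1-\eta)\epsilon_*$. On the other hand, every such set embeds with distortion at most $1+(1+\eta)\epsilon_*$ into dimension $m-\lfloor c_\eta\log(N/m)\rfloor$, where $c_\eta>0$.
\end{corollary}

\subsection{Matching Construction}

\begin{theorem}[Optimal Linear Embeddings]\label{thm:upper}
Every $N$-point subset of $\R^m$ has a linear embedding into $\R^n$ whose distortion $D$ satisfies
\begin{align}\label{eq:upper}
\log D\leqslant C\Big(\Phi+\frac{\min\{r,\log n\}}{n}\Big).
\end{align}
If $m=N-1$, the last term can be omitted. Consequently,
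\[ \log D(N,m,n)=\Theta(\Phi) \]
in each of these cases: $r\leqslant L$; \ $r\geqslant(\log n)^2/L$; \ $N\geqslant n^{1.01}$; \ $m=N-1$.
\end{theorem}

We do not settle the window $L\ll r\ll(\log n)^2/L$ with $m<N-1$. It is nonempty only when $N=n^{1+o(1)}$, and there our bounds differ by a factor of at most $C\sqrt{(\log n)/L}$.

Since $N$ points always lie in $N-1$ dimensions, the last case determines the order of $\log D$ in the classical two-parameter problem for all $N$ and $n$. For example, if $C/N\leqslant\epsilon\leqslant c/\sqrt N$, the optimal dimension for distortion $1+\epsilon$ is $N-\Theta(\epsilon^2N^2)$.

The main construction is \Cref{alg:walk}, applied to the normalized differences of the data. The embedding is $x\mapsto P^{1/2}x$.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{unit vectors $u_1,\ldots,u_M\in\R^m$, dimension $n\geqslant m/2$, threshold $a$.}
\KwOut{a matrix $P\succeq0$ of rank at most $n$.}
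$P\gets I_m$\;
\While{$\operatorname{rank}P>n$}{
 $H\gets\operatorname{range}P$, \ $k\gets\dim H$, \ $\Pi\gets$ the projection onto $H$\;
 $J\gets\{i:|u_i^TPu_i-1|\geqslant a\}$; \ abort if $|J|>n^2/1000$\;
 $\mathcal S\gets$ the span of $\Pi$ and of $\Pi u_iu_i^T\Pi$ for $i\in J$\;
 \Repeat{conditions \eqref{eq:accept} hold}{
  draw independent standard Gaussian vectors $g,h\in H$\;
  $Z\gets(gg^T-hh^T)/k$, \ $\Delta\gets Z-\mathrm{proj}_{\mathcal S}Z$\;}
 $[-s_-,s_+]\gets\{s:P+s\Delta\succeq0\}$\;
 $P\gets P+s\Delta$, where $s\in\{-s_-,s_+\}$ is random with mean zero\;}
\Return $P$
\caption{Rank-Reducing Walk.}\label{alg:walk}
\end{algorithm}

\subsection{Comparison}

\Cref{tab:comparison} gives the order of $\log D$ in several examples. The earlier bounds in the first row are from~\cite{LN,AK,Jain}. In the other rows they come from the rank argument and from a random projection with a union bound. Each of these two can be the inaccurate one.

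\begin{table}[h]
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
\toprule
Regime & Earlier lower & Earlier upper & This work\\
\midrule
$m\geqslant Cn$, $L\leqslant cn$ & $\sqrt{L/n}$ & $\sqrt{L/n}$ & $\sqrt{L/n}$\\
$N=2m$, $r=\sqrt m$ & $n^{-3/4}$ & $n^{-3/4}\sqrt{\log n}$ & $n^{-3/4}$\\
$N=m^2$, $r=\sqrt m$ & $n^{-3/4}$ & $n^{-3/4}\sqrt{\log n}$ & $n^{-3/4}\sqrt{\log n}$\\
$N=e^{\sqrt m}$, $r=1$ & $n^{-1}$ & $n^{-1/2}$ & $(2+o(1))\,n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\log D(N,m,n)$.}\label{tab:comparison}
\end{table}

\subsection{Techniques}

The results rest on four lemmas, proved in the appendix. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ are the operator, Frobenius and Schatten norms, and $\langle A,B\rangle=\tr A^TB$.

The term $L/n$ has a topological source. Any map into $\R^n$ gives the same average to two groups of points lying on opposite sides of the sphere in $\R^{n+1}$.

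\begin{lemma}[Antipodal Averages]\label{lem:antipodal}
If the convex hull of finitely many unit vectors in $\R^{n+1}$ contains the centered ball of radius $\rho$, then every map of these vectors into $\R^n$ has distortion $D$ with $D^2\geqslant(1+\rho^2)/(1-\rho^2)$. In particular, $\log D\geqslant\rho^2$.
\end{lemma}

For the variance term the hard instance is a Gaussian sample. The linear part of any embedding annihilates $r$ directions. We test the errors in the Gram matrix against a matrix $W$ that detects those directions. The key property is (d): apart from its linear component, $W$ is nearly negative semidefinite. The nonlinear part of the embedding contributes a positive semidefinite Gram matrix, so it cannot make up for the loss.

\begin{lemma}[Dual Certificate]\label{lem:certificate}
There are absolute constants $c_1,C_1>0$ with the following property. Let $C_1\leqslant L\leqslant r<m$, let $K$ be an integer with $\delta:=m/K\leqslant4e^{1-L}$, and put $\tau=\sqrt{c_1L/r}$. Fix an $m\times r$ matrix $U$ with orthonormal columns. Let $X$ be a $K\times m$ matrix with independent $\mathsf{Norm}(0,1/K)$ entries, and put $G=XU$ and $Y=X(I-UU^T)$. With probability at least $1/2$, we have $\|X\|\leqslant2$ and there is a symmetric $K\times K$ matrix $W$ such that
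\begin{enumerate}
\item[(a)] $\sum_{i,j}|W_{ij}|\leqslant CK$;
\item[(b)] $\langle W,GG^T\rangle\geqslant\tau r/2$;
\item[(c)] $\|W\|_F\leqslant\delta^{-1/20}$, \ $\|W\|_{S_4}\leqslant\delta^{-1/20}r^{-1/4}$ \ and \ $\|WY\|_F\leqslant1$;
\item[(d)] $W\preceq\tau GG^T+W_0+W_1$, where $\|W_0\|_F\leqslant1$ and $\|W_1\|_{S_4}\leqslant(rL)^{-1/4}$.
\end{enumerate}
\end{lemma}

\Cref{alg:walk} combines the rank reduction of Barvinok and Pataki~\cite{Bar,Pat} with the freezing of constraints used in discrepancy walks~\cite{Ban,LM}. A step at rank $k$ adds variance $O(k^{-2})$ to each squared length. These variances sum to $O(1/n-1/m)$, in agreement with~\eqref{eq:variance}.

\begin{lemma}[Rank-Reducing Walk]\label{lem:walk}
Let $n<m\leqslant2n$, $M\geqslant3$ and $\lambda=\log(e+M/n^2)$. For any $M$ unit vectors $u_i\in\R^m$ there is $P\succeq0$ of rank at most $n$ with
\[ |u_i^TPu_i-1|\leqslant C\,\frac{\sqrt{r\lambda}+\log M}{n}\qquad\text{for all }i. \]
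\end{lemma}

For very small $r$ the term $\log M$ is too large. There we reduce the number of constraints from $N^2$ to $O(N^2/m)$ using sampled landmarks, as Thorup and Zwick~\cite{TZ} do for distance oracles. We then apply Gaussian correlation, in the spirit of~\cite{Glu,AK}.

\begin{lemma}[A Subspace Nearly Orthogonal to All Differences]\label{lem:flat}
For every $\eta>0$ and every set of $N$ points of $\R^m$ there is an orthogonal projection $Q$ of rank $r$ such that, for all points $x,y$ of the set,
\[ |Q(x-y)|^2\leqslant\frac{(4+\eta)L+C_\eta r}{m}\,|x-y|^2 .\]
\end{lemma}

We also use the following standard facts.
\begin{enumerate}
\item[(F1)] If a set has standard Gaussian measure at least $1/2$, the complement of its $s$-neighborhood has measure at most $e^{-s^2/2}$. For a standard Gaussian $k\times j$ matrix with $j\leqslant k$, each of the events $\sigma_{\max}>\sqrt k+\sqrt j+s$ and $\sigma_{\min}<\sqrt k-\sqrt j-s$ has probability at most $e^{-s^2/2}$~\cite{DS}.
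\item[(F2)] The centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures~\cite{Roy}.
\item[(F3)] A polynomial $p$ of degree $2k$ in Gaussian variables satisfies $\|p\|_4\leqslant3^k\|p\|_2$~\cite{Jan}.
\item[(F4)] For $0<\sigma<1$, some set of at most $Cn\sigma^{-1}\log(2/\sigma)$ points of $S^n$ meets every cap of normalized measure at least $\sigma$ (the $\epsilon$-net theorem~\cite{HW,BEHW}).
\end{enumerate}

\section{Proofs}

\subsection{Proof of \Cref{thm:lower}}

Suppose that the data contain the origin and that $f$ has distortion $D$. Translate and scale $f$ so that $f(0)=0$ and its Lipschitz constant is $1$. With $\epsilon=1-D^{-2}\leqslant2\log D$, polarization gives
\begin{align}\label{eq:polar}
|\langle f(x),f(y)\rangle-\langle x,y\rangle|\leqslant\epsilon\,(|x|^2+|y|^2).
\end{align}
We may assume $m\leqslant2n$, since replacing a larger $m$ by $2n$ reduces $1/n-1/m$ by a factor of at most $2$. Then $\Phi=\Theta((\sqrt{rL}+L)/n)$.

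\subsubsection{Few Points}

Take the points $0,e_1,\ldots,e_m$. The Gram matrix of the $f(e_i)$ has at least $r$ zero eigenvalues, and by~\eqref{eq:polar} it is within $2\epsilon m$ of $I$ in Frobenius norm. Hence $\epsilon\geqslant\sqrt r/(2m)$, which proves the theorem for bounded $L$. From now on $L$ exceeds a large absolute constant.

\subsubsection{The Linear Term}

A coordinate of a uniform point of $S^n$ has density at least $c\sqrt n(1-s^2)^{n/2}$ at $s$. So if $\rho+n^{-1/2}<1$, the cap $\{x:\langle x,\theta\rangle\geqslant\rho\}$ has measure
\begin{align}\label{eq:cap}
\sigma\geqslant c\big(1-(\rho+n^{-1/2})^2\big)^{n/2}.
\end{align}
A set that meets all these caps has support function at least $\rho$ on the sphere, so \Cref{lem:antipodal} applies to it.

If $L\leqslant10n$, take $\rho^2=L/(1000n)$. Then $n^{-1/2}\leqslant\rho\leqslant0.1$ and $\sigma\geqslant ce^{-L/250}$. By (F4), $CnLe^{L/250}\leqslant N$ points suffice, and $\log D\geqslant L/(1000n)$.

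If $L>10n$, take an $\omega$-net of $S^n$ with $\omega=3N^{-1/(n+1)}<1$ and at most $(3/\omega)^{n+1}=N$ points. It allows $\rho=1-\omega^2/2$, so $D\geqslant1/\omega$. Thus $\log D\geqslant(L-1)/(2n)-\log3\geqslant0.3L/n$.

\subsubsection{The Variance Term}

It remains to show $\epsilon\geqslant c\sqrt{rL}/m$ when $L\leqslant r$. Put $K=N-1$ and $\delta=m/K$, so that $e^{-L}\leqslant\delta\leqslant4e^{1-L}$.

\emph{The data.} Let $X$ be random as in \Cref{lem:certificate}. The data are the origin and the rows $x_1,\ldots,x_K$ of $\sqrt K X$. Since $\delta$ is small and $\log K\leqslant2m$, (F1) shows that with probability at least $0.9$ the singular values of $X$ lie in $[1/2,2]$ and $|x_i|^2\leqslant Cm$ for all $i$.

The annihilated directions will depend on $X$, so we need certificates for all $U$ at once. The $m\times r$ matrices with orthonormal columns have a $\sqrt\delta$-net $\mathcal N$ in operator norm, of size at most $(3/\sqrt\delta)^{mr}\leqslant e^{mrL}$. For $U_0\in\mathcal N$, let $\mathcal G(U_0)$ be the set of matrices satisfying the conclusion of \Cref{lem:certificate} for $U_0$. By (F1), the Frobenius distance from $X$ to $\mathcal G(U_0)$ exceeds $2\sqrt{r\delta L}$ with probability at most $e^{-2mrL}$. We may therefore fix an $X$ that has the properties above and is within this distance of every $\mathcal G(U_0)$.

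\emph{Decomposing the embedding.} Let $F$ have rows $f(x_i)/\sqrt K$, and let $E=FF^T-XX^T$. By~\eqref{eq:polar},
\[ |E_{ij}|\leqslant t/K\quad\text{and}\quad\|E\|_F\leqslant t,\qquad\text{where }t=C\epsilon m. \]
We must show $t\geqslant c\sqrt{rL}$, so assume $t\leqslant\sqrt{rL}$. Least squares gives $F=XA+\Xi$, where $A$ is $m\times n$ and $X^T\Xi=0$. With $B=AA^T-I$,
\[ E=XBX^T+XA\Xi^T+\Xi A^TX^T+\Xi\Xi^T . \]
The four terms are mutually orthogonal. Hence
\[ \|B\|_F\leqslant4t,\qquad\|A\Xi^T\|_F\leqslant2t,\qquad\|\Xi\Xi^T\|_F\leqslant t . \]
By the first bound, $A^TA$ has at most $64t^2$ eigenvalues below $1/2$. If $\Pi$ projects onto their eigenspace, then $I\preceq2A^TA+\Pi$. It follows that
\[ \tr\Xi^T\Xi\leqslant2\|A\Xi^T\|_F^2+\|\Pi\|_F\|\Xi^T\Xi\|_F\leqslant16t^2, \]
and H\"older's inequality gives
\begin{align}\label{eq:schatten}
\|\Xi\Xi^T\|_{S_{4/3}}\leqslant\|\Xi\Xi^T\|_{S_1}^{1/2}\,\|\Xi\Xi^T\|_F^{1/2}\leqslant4t^{3/2}.
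\end{align}

Since $A$ has rank at most $n$, there is an $m\times r$ matrix $U$ with orthonormal columns and $U^TA=0$. Put $G=XU$ and $Y=X(I-UU^T)$. Then $BU=-U$ and $XA=YA$, so
\begin{align}\label{eq:identity}
GG^T=-E+YR^T+RY^T+\Xi\Xi^T,\qquad R=\tfrac12YB+\Xi A^T,
\end{align}
where $\|R\|_F\leqslant6t$.

\emph{Applying the certificate.} Choose $U_0\in\mathcal N$ within $\sqrt\delta$ of $U$, and $\tilde X\in\mathcal G(U_0)$ within $2\sqrt{r\delta L}$ of $X$. Let $\tilde G,\tilde Y,W$ be the matrices that \Cref{lem:certificate} associates with $\tilde X$ and $U_0$. The matrices $G,Y,\tilde G,\tilde Y$ have operator norm at most $2$. With $\beta=6\sqrt{\delta L}$, both $\|G-\tilde G\|_F$ and $\|Y-\tilde Y\|_F$ are at most $\beta\sqrt r$. Therefore
\[ \|GG^T-\tilde G\tilde G^T\|_F\leqslant4\beta\sqrt r,\qquad\|Y-\tilde Y\|_{S_4}^2\leqslant4\beta\sqrt r . \]
We pair each term of~\eqref{eq:identity} with $W$, recalling that $\delta\leqslant4e^{1-L}$ and $L$ is large. By (a), $|\langle W,E\rangle|\leqslant Ct$. By (b) and (c),
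\begin{align*}
\langle W,GG^T\rangle&\geqslant\tau r/2-4\delta^{-1/20}\beta\sqrt r\geqslant\tau r/4,\\
\|WY\|_F&\leqslant\|W\tilde Y\|_F+\|W\|_{S_4}\|Y-\tilde Y\|_{S_4}\leqslant1+2\delta^{-1/20}\sqrt\beta\leqslant2 .
\end{align*}
So the two terms containing $R$ contribute at most $24t$. Finally, $\Xi\Xi^T\succeq0$ and $G^T\Xi=0$. Hence (d) and~\eqref{eq:schatten} give
\[ \langle W,\Xi\Xi^T\rangle\leqslant\tau\langle\tilde G\tilde G^T-GG^T,\Xi\Xi^T\rangle+t+4t^{3/2}(rL)^{-1/4}\leqslant\big(4\beta\sqrt{c_1L}+5\big)t\leqslant6t . \]
Altogether $Ct\geqslant\tau r=\sqrt{c_1rL}$. \qed

\subsection{Proof of \Cref{thm:constant} and \Cref{cor:threshold}}

Since $r\geqslant1$, we have $L\to\infty$; also $m/n\to1$. Fix $\eta\in(0,1)$ and take $\rho^2=(2-\eta)L/n$. By~\eqref{eq:cap}, $\sigma\geqslant e^{-(1-\eta/2+o(1))L}$. By (F4), fewer than $ne^{L-1}=N$ points meet all the caps. \Cref{lem:antipodal} then gives $\log D\geqslant(2-\eta)L/n$.

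Conversely, let $Q$ be as in \Cref{lem:flat}. The projection $I-Q$ has rank $n$, and its distortion satisfies
\begin{align}\label{eq:flatdist}
\log D\leqslant-\frac12\log\Big(1-\frac{(4+\eta)L+C_\eta r}{m}\Big)
\end{align}
whenever the fraction is less than $1$. Letting $\eta\to0$ proves the theorem. For the corollary, use the lower bound with $r=1$, and use~\eqref{eq:flatdist} with $r=\lfloor\eta\log(N/m)/C_\eta\rfloor$. \qed

\subsection{Proof of \Cref{thm:upper}}

\subsubsection{General Data Dimension}

Let $c_0$ be a small absolute constant. Suppose first that $L\geqslant c_0n$, and use a Gaussian matrix. For $0<s<1$, Chernoff's bound shows that each of the events $\chi_n^2\leqslant sn$ and $\chi_n^2\geqslant n/s$ has probability at most $(es)^{n/2}$. Take $s=N^{-4/n}/e$ and a union bound over pairs. This yields $D\leqslant eN^{4/n}$, so $\log D\leqslant CL/n$.

Now let $L<c_0n$, which forces $n$ to be large. Suppose that $m\leqslant2n$, and apply \Cref{lem:walk} to the normalized differences of the points. Here $\lambda\leqslant2L$ and $\log M\leqslant2(L+\log n)$. The error is at most $1/2$ if $c_0$ is small, so $P^{1/2}$ has distortion
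\begin{align}\label{eq:onestage}
\log D\leqslant C\,\frac{\sqrt{rL}+\log N}{n}\leqslant C\Big(\Phi+\frac{\log n}{n}\Big).
\end{align}
If $r\leqslant\log n$, we use~\eqref{eq:flatdist} with $\eta=1$ instead and get $\log D\leqslant C(L+r)/n$. Together these prove~\eqref{eq:upper}.

If $m>2n$, we reduce the dimension in stages through the values $2^jn<m$. By~\eqref{eq:onestage}, the stage ending in dimension $2^jn$ adds at most $C(\sqrt{L/(2^jn)}+(\log N)/(2^jn))$ to $\log D$. The sum over $j\geqslant0$ is at most $C\Phi$.

\subsubsection{Unrestricted Data Dimension}

Let $m=N-1$. If $N$ is bounded or $r>N/4$, the last term of~\eqref{eq:upper} is already $O(\Phi)$. Otherwise we reduce the problem to one in dimension $2r$.

Two-color a minimum spanning tree of the data. Every point $y$ of the larger color class has a nearest neighbor $a(y)$ in the other class. From the larger class choose $2r$ disjoint groups of size $s=\lfloor N/(4r)\rfloor$. For a grouped point $y$, put $\rho_y=|y-a(y)|$ and $v_y=\pm(y-a(y))/\rho_y$. By averaging over signs, we can ensure that the mean $z_j$ of the $v_y$ in group $j$ has $|z_j|^2\leqslant1/s$.

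Place the origin at an ungrouped point. Let $H$ be spanned by the ungrouped points and by the differences $v_y-v_{y'}$ within groups. Then
\[ \dim H\leqslant(N-2rs-1)+2r(s-1)=n-r. \]
Let $\Pi$ project onto $H^\perp$. It vanishes on ungrouped points, and $\Pi y=\pm\rho_y\Pi z_j$ for $y$ in group $j$.

The vectors $\Pi(z_i\pm z_j)$ number at most $8r^2$ and lie in a space of dimension $2r$. Apply \Cref{lem:walk} to their normalizations, with target dimension $r$. By polarization, $P^{1/2}$ changes each $\langle\Pi z_i,\Pi z_j\rangle$ by at most $C/(s\sqrt r)\leqslant C\sqrt r/N$. The map $x\mapsto((I-\Pi)x,P^{1/2}\Pi x)$ has rank at most $n$ on the span of the data. Since $\rho_y\leqslant|x-y|$ for all $x\neq y$, it multiplies each squared distance by $1+O(\sqrt r/N)$. Thus $\log D\leqslant C\Phi$. \qed

\appendix
\section{Proofs}

\subsection{Proof of \Cref{lem:antipodal}}

Triangulate the convex hull using its vertices. Barycentric coordinates assign to each $\theta\in S^n$ a probability measure $\mu_\theta$ on the given vectors, with mean $\rho\theta$ and continuous in $\theta$. By the Borsuk-Ulam theorem, there is a $\theta$ for which $f$ has the same mean under $\mu_\theta$ and $\mu_{-\theta}$. For independent $x,x'\sim\mu_\theta$ and $y,y'\sim\mu_{-\theta}$, this gives
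\[ 2\,\E|f(x)-f(y)|^2=\E|f(x)-f(x')|^2+\E|f(y)-f(y')|^2 . \]
On the other hand, $\E|x-y|^2=2+2\rho^2$ and $\E|x-x'|^2=\E|y-y'|^2=2-2\rho^2$. Scale $f$ to have Lipschitz constant $1$. The left side is then at least $4(1+\rho^2)/D^2$, and the right side is at most $4(1-\rho^2)$. \qed

\subsection{Proof of \Cref{lem:certificate}}

Put $\ell=\tau^2r=c_1L$. We take $c_1\leqslant1/100$, so $\tau\leqslant1/10$, and we take $C_1$ large enough that $\ell\geqslant1$.

\emph{The kernel.} For $g,g'\in\R^r$, let $h_k(g,g')=\sum_{|\alpha|=k}H_\alpha(g)H_\alpha(g')$, where the $H_\alpha$ are the orthonormal Hermite polynomials. This kernel is positive semidefinite, and $h_1=\langle g,g'\rangle$. For independent Gaussian arguments, $\E h_k^2=d_k:=\binom{r+k-1}{k}$. By Mehler's formula, $\mathcal M_\sigma=\sum_k\sigma^kh_k$ is nonnegative with mean $1$ for $0<\sigma<1$, and
\[ \mathcal M_\sigma(g,g)=(1-\sigma^2)^{-r/2}\exp\big(\sigma|g|^2/(1+\sigma)\big). \]
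In particular, $\E\mathcal M_{\tau^2}(g,g)^2\leqslant e^{C\ell}$. Define
\[ w=4\mathcal M_{\tau/2}-\mathcal M_\tau-3=\sum_{k\geqslant1}a_kh_k,\qquad a_k=(2^{2-k}-1)\tau^k . \]
Then $\E|w|\leqslant8$, $a_1=\tau$, and $-\tau^k\leqslant a_k\leqslant0$ for $k\geqslant2$. For $j\geqslant0$ let $w_j=\sum_{k>j}a_kh_k$, so that $w_0=w$. By (F3) and Cauchy-Schwarz,
\begin{align}\label{eq:L4}
\|w_j\|_4\leqslant\sum_k(3\tau)^k\sqrt{d_k}\leqslant\Big(2\sum_k(18\tau^2)^kd_k\Big)^{1/2}=\sqrt2\,(1-18\tau^2)^{-r/2}\leqslant e^{C\ell}.
\end{align}

\emph{The matrix.} The rows $g_i$ of $\sqrt KG$ are independent standard Gaussian vectors, and they are independent of $Y$. For a symmetric kernel $v$, let $[v]$ be the matrix with off-diagonal entries $v(g_i,g_j)/K$ and zero diagonal. We take $W=[w]$.

Expand $\tr[w_j]^4$ over closed walks of length four. Walks on four distinct indices contribute at most $\sum_{k>j}a_k^4d_k\leqslant\tau^{2j+2}\|w_j\|_2^2$ in expectation. At most $2K^3$ other terms are nonzero, and each has expectation at most $K^{-4}\|w_j\|_4^4$. Therefore
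\begin{align}\label{eq:S4}
\E\|[w_j]\|_{S_4}^4\leqslant e^{C\ell}\big(\tau^{2j+2}+1/K\big),\qquad\text{where }1/K\leqslant\delta/r .
\end{align}

For (d) we truncate the expansion, as is usual for random kernel matrices~\cite{KG}. Let $j$ be the least integer with $\tau^{j+1}\leqslant\delta^{1/4}r^{-1/2}$. Then $j\geqslant1$ and $\tau^{-j}\leqslant\delta^{-1/4}\sqrt r$. Let $T$ be the matrix with entries $K^{-1}\sum_{k=1}^ja_kh_k(g_i,g_{i'})$, including the diagonal. The signs of the $a_k$ give $T\preceq\tau GG^T$. Moreover,
\[ W=T+W_0+W_1,\qquad W_0=-\operatorname{diag}T,\quad W_1=[w_j]. \]
Since $\tau^k\leqslant\tau^{-j}\tau^{2k}$ for $k\leqslant j$, we have $|T_{ii}|\leqslant\tau^{-j}\mathcal M_{\tau^2}(g_i,g_i)/K$.

\emph{The estimates.} From this bound, \eqref{eq:L4}, \eqref{eq:S4} and the independence of $W$ and $Y$, we obtain
\begin{gather*}
\E\sum_{i,i'}|W_{ii'}|\leqslant8K,\qquad\E\|W\|_F^2\leqslant e^{C\ell},\qquad\E\|WY\|_F^2\leqslant\delta e^{C\ell},\\
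\E\|W\|_{S_4}^4\leqslant\frac{e^{C\ell}}r,\qquad\E\|W_0\|_F^2\leqslant\sqrt\delta\,e^{C\ell},\qquad\E\|W_1\|_{S_4}^4\leqslant\frac{\sqrt\delta\,e^{C\ell}}r .
\end{gather*}
Also, $\langle W,GG^T\rangle=K^{-2}\sum_{i\neq i'}(wh_1)(g_i,g_{i'})$ has mean $(1-1/K)\tau r$. Terms with disjoint indices are independent, so its variance is at most $(C/K)\|w\|_4^2\|h_1\|_4^2\leqslant\delta e^{C\ell}$.

Now fix $c_1$ so small that each factor $e^{C\ell}$ above is at most $e^{L/80}$, which is at most $\delta^{-1/40}$ for large $L$. By Markov's inequality, (a) holds with constant $80$ with probability at least $0.9$. By the inequalities of Markov and Chebyshev and by (F1), the probability that any other assertion fails tends to zero as $L\to\infty$, uniformly in the other parameters. It suffices to take $C_1$ large. \qed

\subsection{Proof of \Cref{lem:walk}}

For bounded $n$ we can take $P=0$, so let $n$ be large. Run \Cref{alg:walk} with $a=C'(\sqrt{r\lambda}+\lambda)/n$, where $C'$ is a large constant. Write $\hat g=g/|g|$ and $\hat h=h/|h|$. A draw is accepted if
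\begin{align}\label{eq:accept}
\begin{gathered}
\hat g^T\Delta\hat g\geqslant\tfrac14,\qquad\hat h^T\Delta\hat h\leqslant-\tfrac14,\qquad\hat g^TP\hat g\leqslant20,\qquad\hat h^TP\hat h\leqslant20,\\
\max_i|u_i^T\Delta u_i|\leqslant40(\log M)/n .
\end{gathered}
\end{align}
Since $\Delta\perp\mathcal S$, a step preserves $\tr P=m$ and the value of $u_i^TPu_i$ for each $i\in J$. In particular, an index never leaves $J$.

\emph{Acceptance.} Let $B$ be a symmetric matrix on $H$ with eigenvalues $b_j$ and $\|B\|_F\leqslant1$. Then $k\langle B,Z\rangle$ is distributed as $\sum_jb_j(g_j^2-h_j^2)$. Hence
\begin{align}\label{eq:chaos}
\E\langle B,Z\rangle^2\leqslant\frac4{k^2},\qquad\E e^{k|\langle B,Z\rangle|/4}\leqslant2\prod_j(1-b_j^2/4)^{-1/2}\leqslant3 .
\end{align}
As $\dim\mathcal S\leqslant1+n^2/1000$ and $k>n$, the first bound gives $\|\mathrm{proj}_{\mathcal S}Z\|_F\leqslant1/4$ with probability at least $0.93$. Both $\hat g^TZ\hat g$ and $-\hat h^TZ\hat h$ exceed $1/2$ with probability tending to $1$ as $n$ grows. These facts give the first two conditions. Each of the next two fails with probability at most $0.1$, because $\E\hat g^TP\hat g=m/k\leqslant2$.

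Finally, $u_i^T\Delta u_i=\langle B_i,Z\rangle$, where $B_i$ is the component of $\Pi u_iu_i^T\Pi$ orthogonal to $\mathcal S$. Since $\|B_i\|_F\leqslant1$, the last condition fails with probability at most $3M^{-9}$. Thus a draw is accepted with probability at least $1/2$.

\emph{Progress.} The matrix $P$ is positive definite on $H$, so $s_\pm>0$. Testing $P+s\Delta$ on $\hat g$ and $\hat h$ shows that $s_\pm\leqslant80$. At either endpoint the matrix is singular on $H$, so the rank drops. There are therefore at most $r$ steps.

\emph{Accuracy.} Given the past, an increment $\xi$ of $u_i^TPu_i$ has mean zero and satisfies $|\xi|\leqslant80|\langle B_i,Z\rangle|$. Conditioning on acceptance at most doubles the second bound in~\eqref{eq:chaos}, so $\E e^{n|\xi|/320}\leqslant6$. It follows that $\E e^{\mu\xi}\leqslant e^{C\mu^2/n^2}$ for $|\mu|\leqslant cn$. Multiplying over the steps, we find that the matrix $P$ at termination satisfies
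\[ \Pr\big[|u_i^TPu_i-1|\geqslant a\big]\leqslant2\exp\big(-c\min\{a^2n^2/r,\,an\}\big)\leqslant\frac{e^{-\lambda}}{2000}\leqslant\frac{n^2}{2000M} \]
if $C'$ is large. By Markov's inequality, the algorithm aborts with probability at most $1/2$.

Each value $u_i^TPu_i$ stops changing once it is at distance at least $a$ from $1$, and a single step moves it by at most $3200(\log M)/n$. So a successful run has error at most $a+3200(\log M)/n$. Since $\lambda\leqslant2\log M$, this proves the lemma. \qed

\subsection{Proof of \Cref{lem:flat}}

It suffices to obtain the coefficient $4+O(\eta)$ for $\eta\leqslant1/10$. We may assume $r\leqslant\eta^2m$, since otherwise the claim is trivial with $C_\eta\geqslant\eta^{-2}$.

\emph{Reducing the constraints.} Draw $k=\lceil\eta m\rceil$ landmarks independently and uniformly from the data. Let $a(x)$ be a landmark nearest to $x$, and let $\rho_x=|x-a(x)|$. For each $x$, the expected number of points $y$ with $|x-y|<\rho_x$ is at most $\sum_{j=1}^N(1-j/N)^k\leqslant N/k$. Fix landmarks for which there are at most $N^2/(\eta m)$ such ordered pairs.

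Put $v_x=(x-a(x))/\rho_x$, with $v_x=0$ for a landmark. Let $H$ be the subspace orthogonal to all differences of landmarks and to the eigenvectors of $\sum_xv_xv_x^T$ with eigenvalue above $N/(\eta m)$. Then $\dim H\geqslant(1-2\eta)m$. Let $\Pi$ project onto $H$, and write $x'=\Pi(x-a(x))$, so that $\Pi(x-y)=x'-y'$. For every $x$,
\[ \sum_y\langle\Pi v_x,\Pi v_y\rangle^2\leqslant N/(\eta m). \]

Call a pair \emph{regular} if $\rho_x,\rho_y\leqslant|x-y|$ and $|\langle\Pi v_x,\Pi v_y\rangle|\leqslant\eta$. At most $2N^2/(\eta^3m)$ unordered pairs are irregular. A regular pair has $|\langle x',y'\rangle|\leqslant\eta|x-y|^2$, and hence
\begin{align}\label{eq:regular}
(|x'|+|y'|)^2\leqslant2|x'-y'|^2+4\langle x',y'\rangle\leqslant(2+4\eta)|x-y|^2 .
\end{align}

\emph{Choosing the subspace.} Let $\Gamma:H\to\R^r$ be a standard Gaussian matrix. For a constant $A=A(\eta)\geqslant1$, impose the conditions
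\begin{align*}
|\Gamma x'|&\leqslant\big(\sqrt r+\sqrt{2L+2A}\big)|x'|&&\text{for all points},\\
|\Gamma(x'-y')|&\leqslant\big(\sqrt r+\sqrt{4L+2A}\big)|x'-y'|&&\text{for all irregular pairs}.
\end{align*}
Each condition defines a symmetric convex set. By (F1), each fails with probability less than $1/2$, and the failure probabilities sum to at most
\[ e^{-A}\Big(Ne^{-L}+\frac{2N^2}{\eta^3m}e^{-2L}\Big)\leqslant\frac{\eta^2m}{8} \]
if $A$ is large. By (F2), all the conditions hold together with probability at least $e^{-\eta^2m/4}$. By (F1), the least of the $r$ singular values of $\Gamma$ is below $(1-4\eta)\sqrt m$ with probability at most $e^{-\eta^2m/2}$. So some $\Gamma$ satisfies all the conditions and has least singular value at least $(1-4\eta)\sqrt m$.

Let $Q$ project onto the row space of this $\Gamma$. It has rank $r$, and
\[ |Q(x-y)|^2\leqslant\frac{|\Gamma(x'-y')|^2}{(1-4\eta)^2m}. \]
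For irregular pairs we use the second condition. For regular pairs we use the first condition and~\eqref{eq:regular}. In both cases the numerator is at most $\big((4+O(\eta))L+C_\eta r\big)|x-y|^2$. \qed

\end{document}
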